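\documentclass[12pt,onecolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\rmax}{\rho_{\max}}

\begin{document}

\title{The Minimax Error of Rate-Distortion Estimation for Long Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The plug-in estimator of the $m$th-order rate-distortion function is known to be consistent, under mild conditions, for each fixed $m$. We determine how accurately any estimator can recover this function from $n=e^{rm}$ blocks. The blocks are either independent, or are the sliding blocks of a stationary $m^3$-dependent source. The alphabets are finite, or are compact Euclidean sets with a Lipschitz distortion measure; every source letter has a zero-distortion reproduction; and the distortion level $D$ is positive. We give a single-letter formula $\EE(r,D)$ such that, up to $O((\log m)/m)$, the worst-case error of the plug-in is $\EE(r,D)$ and the minimax error is $\EE(r,D)/2$. Thus, to this order, the best possible improvement of the plug-in is to add a constant to it. We also find the exact value of $r$ at which the error vanishes. For $q$-ary Hamming distortion and $D<1-1/q$, the critical sample size is $[q(1-D)]^m$ on the exponential scale. The same method applies to independent blocks of norm at most $\sqrt m$ under squared error, and gives $(e/D)^{m/2}$ for $D<1$. Both exponents are strictly larger than the largest possible value of the rate-distortion function.
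\end{abstract}

\section{Introduction}

Consider $n$ independent blocks of length $m$, drawn from an unknown distribution $P$ on $A^m$, where $A$ has $q$ letters. The number of blocks needed to estimate the entropy of $P$ is well understood. For a fixed additive error, the entropy of the empirical distribution needs of the order of $q^m$ blocks, and the best estimator saves a factor of order $m$ \cite{VV,WY,JVHW}. With exponentially fewer blocks, even the entropy per letter cannot be estimated uniformly in $P$ \cite{Val}. For a fixed ergodic source, the relation between block length and sample size is described in \cite{OW,Deb}.

The lossy counterpart is the estimation of the $m$th-order rate-distortion function $R_m(P,D)$. Harrison and Kontoyiannis \cite{HK} studied the {\bf plug-in estimator} $R_m(P_n,D)$, where $P_n$ is the empirical distribution of the blocks. They proved that it is strongly consistent under mild conditions when $m$ is fixed, and they proposed using it on sliding blocks with large $m$ to approach the rate-distortion function of a process. This leaves two questions. How large may $m$ be for a given amount of data? And can another estimator do better?

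Finite-sample upper bounds for the plug-in are given in \cite{PCS} for finite alphabets, and in \cite{YENM} for the Lagrangian form of the squared-error problem. The difficulty usually cited in the other direction is that the plug-in cannot exceed $\log n$ nats per block. Related ceilings are observed for neural estimators \cite{YM,LHB}, and are proved for distribution-free lower bounds on mutual information in \cite{MS}. These observations suggest that about $e^{mR_m(P,D)}$ blocks are required. We are not aware of an earlier determination of the minimax error, or of the critical sample size, for long blocks and $D>0$.

Here we determine both, and the critical sample size can be exponentially larger than this guess. We treat two sampling models: independent blocks, and sliding blocks from one path of a stationary $m^3$-dependent source. The {\bf minimax error} is the least worst-case mean absolute error of any estimator. Our main results, Theorems~\ref{t:ub} and~\ref{t:lb}, and their extension in Theorem~\ref{t:mse}, have the following consequences. In each of them $m\to\infty$ and $m^{-1}\log n\to r\in[0,\infty)$.

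\vskip 1ex
\begin{cor}\label{c:finite}
Let the alphabets be finite, let every source letter have a zero-distortion reproduction, and let $D>0$. In both models, the worst-case error of the plug-in converges to the single-letter quantity $\EE(r,D)$ in \eqref{e:E}, and the minimax error converges to $\EE(r,D)/2$.
\end{cor}
\vskip 1ex

\begin{cor}\label{c:ham}
For $q$-ary Hamming distortion and $0<D<1-1/q$, the minimax error in both models tends to zero if $r\geq\log[q(1-D)]$. Otherwise it tends to
\[
\frac12\Big[D\log\frac D\delta+(1-D)\log\frac{1-D}{1-\delta}\Big]>0,
\qquad \delta:=1-\frac{e^r}{q}.
\]
\end{cor}
\vskip 1ex

\begin{cor}\label{c:mse}
For squared-error distortion, $0<D<1$, and independent blocks in $\mathbb R^m$ of norm at most $\sqrt m$, the minimax error tends to zero if and only if $r\geq\frac12\log(e/D)$.
\end{cor}
\vskip 1ex

For instance, no binary source needs more than $0.021$ nats per letter at Hamming distortion $0.4$. Estimating that rate uniformly takes about $e^{0.182m}$ blocks.

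The reason can be seen geometrically. Suitably weighted distributions with slightly more than $n$ atoms are statistically indistinguishable from distributions close to $P$. Their rate-distortion curves start at height at most about $r$ when $D=0$. Convexity then pulls these curves down even at distortion levels where the rate is far below $r$.

For general distortion measures there is a second effect. A source may have two modes, one of which is hard to learn, while the other absorbs distortion and forces the first to be coded at a steeper slope. The formula \eqref{e:E} accounts for both effects. Its matching upper bound comes from an inequality between two slopes that tensorizes over the letters of a block (Lemma~\ref{l:compare}). The indistinguishability step (Lemma~\ref{l:hide}) is a version of the moment-matching method developed for support size and entropy in \cite{RRSS,Val,WY}.

Section~\ref{s:results} states the main results, and Section~\ref{s:examples} evaluates them in examples. Section~\ref{s:further} treats squared error and lower confidence bounds. The proofs are in Section~\ref{s:proofs}.

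\section{Main Results}\label{s:results}

The source alphabet $A$ and the reproduction alphabet $\hat A$ are compact subsets of Euclidean spaces. The distortion measure $\rho:A\times\hat A\to[0,\rmax]$ is Lipschitz, and
\[
\min_{y\in\hat A}\rho(x,y)=0\qquad\text{for all }x\in A.
\]
For finite alphabets only the last condition is a restriction. We fix $D>0$, use natural logarithms, and put $\rho_m(x,y):=m^{-1}\sum_i\rho(x_i,y_i)$. For a distribution $P$ on $A^m$,
\[
R_m(P,D):=\frac1m\inf\{I(X;Y):X\sim P,\ E[\rho_m(X,Y)]\leq D\}.
\]
For $\lambda\geq0$ and a distribution $Q$ on $\hat A^m$, write $K_\lambda(x,y):=e^{-\lambda m\rho_m(x,y)}$ and $K_\lambda Q(x):=\int K_\lambda(x,y)\,Q(dy)$. The classical parametric representation \cite{Ber,Csi} is
\begin{equation}\label{e:dual}
R_m(P,D)=\sup_{\lambda\geq0}\Big[\frac1mF_\lambda(P)-\lambda D\Big],
\qquad
F_\lambda(P):=\min_Q\int-\log K_\lambda Q\,dP.
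\end{equation}
Here $F_\lambda(P)/m$ is the vertical intercept of the supporting line of slope $-\lambda$. When $m=1$ and $p$ is a distribution on $A$, we write $f_p(\lambda):=F_\lambda(p)$.

Throughout, $m\geq2$, $n\geq1$, and
\[
r:=\frac{\log n}m,\qquad\epsilon_m:=\frac{\log m}m.
\]
The constants implied by $O(\cdot)$ depend only on $A$, $\hat A$, $\rho$ and $D$.

\subsection{Sampling Models and Estimators}

We observe blocks $Z_1,\dotsc,Z_n\in A^m$ with common distribution $P$, according to one of the following models.
\begin{itemize}
\item[S1.] The blocks are independent, and $P$ is arbitrary.
\item[S2.] $Z_i=(X_i,\dotsc,X_{i+m-1})$, where $(X_t)$ is any stationary source for which $(X_t)_{t\leq0}$ and $(X_t)_{t>m^3}$ are independent.
\end{itemize}
The sources in S2 are ergodic, so this is the sliding-block setting of \cite{HK} with a bound on the memory. An {\bf estimator} $T$ is a real function of the observations, which may depend on $m$, $n$, $\rho$ and $D$. The plug-in estimator is $\hat R:=R_m(P_n,D)$, where $P_n$ is the empirical distribution of the $Z_i$. We abbreviate $R:=R_m(P,D)$. A supremum with no subscript is over all sources in the model under consideration.

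\subsection{The Minimax Error}

For $0\leq\mu\leq\lambda$, define
\[
G(\mu,\lambda):=\sup_p\,[f_p(\lambda)-f_p(\mu)],
\qquad
C(\lambda):=G(0,\lambda)=\sup_pf_p(\lambda),
\]
where $p$ ranges over the distributions on $A$. Then let
\begin{align}
\psi(\mu,\lambda)&:=\max\{G(\mu,\lambda),\,C(\lambda)-r\}-(\lambda-\mu)D,\notag\\
\EE(r,D)&:=\sup_{\lambda\geq0}\ \min_{0\leq\mu\leq\lambda}\psi(\mu,\lambda).\label{e:E}
\end{align}
The function $\EE(\cdot,D)$ is nonnegative, nonincreasing and $1$-Lipschitz.

The first theorem says that the plug-in errs essentially only from below, and by at most $\EE(r,D)$.

\vskip 1ex
\begin{thm}\label{t:ub}
In both models, for every source and all $m$ and $n$,
\[
E\big[(\hat R-R)^+\big]=O(\epsilon_m),
\qquad
E\big[(R-\hat R-\EE(r,D))^+\big]=O(\epsilon_m).
\]
\end{thm}
\vskip 1ex

The second says that any other estimator can only trade underestimation for overestimation.

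\vskip 1ex
\begin{thm}\label{t:lb}
In both models, for every estimator $T$ and all $m$ and $n$,
\[
\sup E\big[(T-R)^+\big]+\sup E\big[(R-T)^+\big]\geq\EE(r,D)-O(\epsilon_m).
\]
\end{thm}
\vskip 1ex

The next statement, which contains Corollary~\ref{c:finite}, is immediate from the two theorems.

\vskip 1ex
\begin{cor}\label{c:minimax}
In both models, uniformly in $n$,
\[
\sup E|\hat R-R|=\EE(r,D)+O(\epsilon_m),
\qquad
\inf_T\,\sup E|T-R|=\tfrac12\EE(r,D)+O(\epsilon_m).
\]
The second value is attained, up to $O(\epsilon_m)$, by $T=\hat R+\frac12\EE(r,D)$.
\end{cor}

\subsection{The Critical Sample Size}

For $\lambda>0$, let $\Delta(\lambda)$ be the supremum of $\int\rho(x,y)\,p(dx)$ over all $y\in\hat A$ and all distributions $p$ on $A$ such that
\begin{equation}\label{e:LP}
\int e^{\lambda[\rho(x,y)-\rho(x,y')]}\,p(dx)\leq1
\qquad\text{for all }y'\in\hat A.
\end{equation}
For finite alphabets this is one linear program for each $y$. Put
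\[
\lambda_D:=\sup\{\lambda>0:\Delta(\lambda)>D\},
\]
with $\lambda_D:=0$ if the set is empty.

\vskip 1ex
\begin{thm}\label{t:crit}
For $0<\mu\leq\lambda$,
\begin{equation}\label{e:sandwich}
(\lambda-\mu)\Delta(\lambda)\leq G(\mu,\lambda)\leq(\lambda-\mu)\Delta(\mu).
\end{equation}
Moreover, $\lambda_D<\infty$, and $\EE(r,D)=0$ if and only if $r\geq C(\lambda_D)$.
\end{thm}
\vskip 1ex

Informally, the critical exponent comes from two separate maximizations. First find the steepest slope that a memoryless source can have at distortion $D$. Then find the highest intercept that a memoryless source can have at that slope. Section~\ref{ex:abs} shows that no single memoryless source need do both.

\section{Examples}\label{s:examples}

In both examples $A=\hat A$ is finite, $\rho$ is symmetric, and $z:=e^{-\lambda}$. If $w\geq0$ satisfies $\sum_yz^{\rho(x,y)}w(y)=1$ for all $x$, then
\begin{equation}\label{e:weight}
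C(\lambda)=\log\sum_yw(y).
\end{equation}
Indeed, $Q\propto w$ gives the upper bound, and $p\propto w$ with $a\equiv1$ in \eqref{e:jensen} below gives the lower bound. In this situation $e^{C(\lambda)}$ is the maximum diversity studied in \cite{LM}.

\subsection{Hamming Distortion}\label{ex:ham}

Let $|A|=q$ and $0<D<1-1/q$. By \eqref{e:weight}, $C(\lambda)=\log[q/(1+(q-1)z)]$. Condition \eqref{e:LP} reads $p(y')\leq zp(y)$ for $y'\neq y$, so
\[
\Delta(\lambda)=\frac{(q-1)z}{1+(q-1)z}=C'(\lambda),
\qquad C(\lambda)=\log[q(1-\Delta(\lambda))].
\]
In particular, $C(\lambda_D)=\log[q(1-D)]$.

By its definition, $G$ is subadditive over adjacent intervals. This gives $G(\mu,\lambda)\geq C(\lambda)-C(\mu)$. Together with \eqref{e:sandwich} on fine partitions, it also gives $G(\mu,\lambda)\leq\int_\mu^\lambda\Delta$. Hence $G(\mu,\lambda)=C(\lambda)-C(\mu)$, and
\[
\psi(\mu,\lambda)=[C(\lambda)-\lambda D]-[\min\{C(\mu),r\}-\mu D].
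\]
The first bracket is concave and is maximized at $\lambda_D$. If $r<C(\lambda_D)$, define $\mu_r<\lambda_D$ by $C(\mu_r)=r$. The second bracket is then maximized over $[0,\lambda]$ at $\min\{\lambda,\mu_r\}$, so
\begin{equation}\label{e:simple}
\EE(r,D)=[C(\lambda_D)-\lambda_DD]-[r-\mu_rD].
\end{equation}
With $\delta:=\Delta(\mu_r)=1-e^r/q$, we have
\[
\mu_r=\log\frac{(q-1)(1-\delta)}\delta,
\qquad
\lambda_D=\log\frac{(q-1)(1-D)}D.
\]
Substitution in \eqref{e:simple} gives Corollary~\ref{c:ham}.

\subsection{Absolute Error on Three Letters}\label{ex:abs}

Let $A=\{0,1,2\}$, $\rho(x,y)=|x-y|$ and $0<D<1$. The vector $w=(1,1-z,1)/(1+z)$ gives $e^{C(\lambda)}=(3-z)/(1+z)$.

For $y=1$, condition \eqref{e:LP} says that $p(0)$ and $p(2)$ are at most $z/(1+z)$, so the largest distortion is $2z/(1+z)$. For $y=0$ it says that $s:=p(1)+p(2)\leq z/(1+z)$ and $p(2)\leq z^2(1-s)$. The distortion $s+p(2)$ is then at most $z$, which is smaller. The case $y=2$ is symmetric. Hence $\Delta(\lambda)=2z/(1+z)$, and
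\[
C(\lambda_D)=\log(3-2D).
\]

Now take $D=1/2$, so that $\lambda_D=\log3$ and the critical exponent is $\log2$. Suppose that the curve of a memoryless source has a supporting line of slope $-\lambda<0$ at $D$. The backward conditional distributions of an optimal test channel satisfy \eqref{e:LP}, as in Section~\ref{s:crit}, so $\lambda\leq\lambda_D$. If $\lambda<\lambda_D$, the intercept is at most $C(\lambda)<\log2$. If $\lambda=\lambda_D$, the channel can use only the letter $y=1$, and the intercept is $\lambda_DD=\frac12\log3<\log2$. The critical exponent therefore exceeds the intercept at $D$ of every memoryless source.

\section{Further Results}\label{s:further}

\subsection{Squared Error With a Power Constraint}

The set of admissible blocks need not be a product set. The next theorem implies Corollary~\ref{c:mse}.

\vskip 1ex
\begin{thm}\label{t:mse}
Let $A=\hat A=\mathbb R$, $\rho(x,y)=(x-y)^2$ and $0<D<1$. Restrict model S1 to distributions supported on $\{x:\|x\|^2\leq m\}$. Then Theorems~\ref{t:ub} and~\ref{t:lb} and Corollary~\ref{c:minimax} hold with
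\[
\EE(r,D)=
\begin{cases}
\frac12\log\frac1D-r(1-D)&\text{if }0\leq r\leq\frac12,\\[2pt]
\frac12\log\frac1D-r+\frac D2e^{2r-1}&\text{if }\frac12\leq r\leq\frac12\log\frac eD,\\[2pt]
0&\text{if }r\geq\frac12\log\frac eD.
\end{cases}
\]
\end{thm}
\vskip 1ex

No source in this class has rate above $\frac12\log(1/D)$. The critical exponent exceeds this by half a nat, however close $D$ is to $1$.

\subsection{Lower Confidence Bounds}

To certify that a compressor is nearly optimal, one needs a lower bound on $R$ computed from the data, as in \cite{YM}. In the worst case, no such bound improves on the gap of the plug-in.

\vskip 1ex
\begin{cor}\label{c:conf}
In the setting of Theorem~\ref{t:lb} or Theorem~\ref{t:mse}, suppose that $\Pr\{T>R\}\leq\alpha$ for every source in the model. Then for some source in the model,
\[
\Pr\{T\leq R-\EE(r,D)+O(\epsilon_m)\}\geq1-\alpha-10/m.
\]
\end{cor}

\section{Proofs}\label{s:proofs}

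We use the following standard facts \cite{Ber,Csi}. The function $\lambda\mapsto F_\lambda(P)$ vanishes at $0$ and is concave, nondecreasing and $m\rmax$-Lipschitz. In particular, $G$ and $C$ are continuous. For a finite measure $\nu$ on $A^m$, put
\[
\|\nu\|_\lambda:=\sup_y\int K_\lambda(x,y)\,\nu(dx).
\]
If $a$ is a positive function with $\log a$ bounded, Jensen's inequality gives
\begin{equation}\label{e:jensen}
F_\lambda(P)\geq\int\log a\,dP-\log\|aP\|_\lambda.
\end{equation}
If $Q$ attains the minimum in \eqref{e:dual} and $a=1/K_\lambda Q$, then $\int\log a\,dP=F_\lambda(P)$ and
\begin{equation}\label{e:kkt}
\int a(x)K_\lambda(x,y)\,P(dx)\leq1\quad\text{for all $y$, with equality for $Q$-almost all $y$.}
\end{equation}

We record four consequences.
\begin{itemize}
\item[F1.] $F_\lambda(p^m)=mf_p(\lambda)$. This follows by taking products of the optimal $Q$ and $a$.
\item[F2.] If $P$ is supported on $N$ points, then $F_\lambda(P)\leq\log N$. For a mixture of $J$ distributions,
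\[
\sum_j\pi_jF_\lambda(P_j)\leq F_\lambda\Big(\sum_j\pi_jP_j\Big)\leq\sum_j\pi_jF_\lambda(P_j)+\log J.
\]
For the two upper bounds, let $Q$ be an equal mixture of zero-distortion reproductions, or of the $J$ minimizers.
\item[F3.] The supremum in \eqref{e:dual} is attained in an interval $[0,\Lambda]$ that does not depend on $m$ or $P$. Indeed, choose $N_0\geq2$ reproduction letters that cover $A$ to within distortion $D/2$. Then $F_\lambda(P)\leq m(\log N_0+\lambda D/2)$, so $\Lambda:=2(\log N_0)/D$ will do. Also $R\leq\log N_0$.
\item[F4.] If $P'\geq(1-\theta)P$, then $R_m(P',D)\geq R_m(P,D)-\theta\Lambda\rmax$. This follows from F3 and $F_\lambda(P')\geq(1-\theta)F_\lambda(P)$.
\end{itemize}

\subsection{Comparison of Two Slopes}

\begin{lem}\label{l:compare}
For $0\leq\mu\leq\lambda$ and every finite measure $\nu$ on $A^m$,
\[
\|\nu\|_\mu\leq e^{mG(\mu,\lambda)}\|\nu\|_\lambda.
\]
\end{lem}
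\vskip 1ex

\begin{IEEEproof}
Assume $\nu\neq0$ and fix $y$. Let $c:=\int K_\mu(\cdot,y)\,d\nu$, $P':=K_\mu(\cdot,y)\nu/c$ and $a:=1/K_\mu(\cdot,y)$. Taking $Q$ to be the point mass at $y$ gives $F_\mu(P')\leq\int\log a\,dP'$. Since $aP'=\nu/c$, inequality \eqref{e:jensen} then gives
\begin{equation}\label{e:tilt}
\log\frac{\int K_\mu(\cdot,y)\,d\nu}{\|\nu\|_\lambda}\leq F_\lambda(P')-F_\mu(P').
\end{equation}
This proves the lemma for blocks of length one.

For general $m$ and $0\leq i\leq m$, let
\[
H_i:=\sup_y\int\prod_{j\leq i}e^{-\mu\rho(x_j,y_j)}\prod_{j>i}e^{-\lambda\rho(x_j,y_j)}\,\nu(dx).
\]
Fix $i\geq1$ and all coordinates of $y$ except $y_i$. Multiply $\nu$ by the factors with $j\neq i$, and apply the one-letter case to the $i$th marginal of the resulting measure. This yields $H_i\leq e^{G(\mu,\lambda)}H_{i-1}$. Finally, $H_0=\|\nu\|_\lambda$ and $H_m=\|\nu\|_\mu$.
\end{IEEEproof}
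\vskip 1ex

For the function $a$ in \eqref{e:kkt}, the lemma at $\mu$ and at $0$ gives
\begin{equation}\label{e:abounds}
\|aP\|_\mu\leq e^{mG(\mu,\lambda)},
\qquad
\int a\,dP\leq e^{mC(\lambda)}.
\end{equation}
By Jensen's inequality, the second bound implies $F_\lambda(P)\leq mC(\lambda)$. Since $G(\mu,\lambda)\leq C(\lambda)$, it follows that
\begin{equation}\label{e:Rmax}
R\leq\sup_{\lambda\geq0}[C(\lambda)-\lambda D]=\EE(0,D).
\end{equation}

\subsection{Proof of Theorem~\ref{t:ub}}

If $n<m^7$, then $0\leq\hat R\leq r\leq7\epsilon_m$ by F2, and $R\leq\EE(r,D)+r$ by \eqref{e:Rmax}. Both claims follow, so assume $n\geq m^7$.

Let $\ell:=m^3+m$. In either model, the blocks whose indices lie in one residue class modulo $\ell$ are independent. Hence, for any function $g$ with values in $[0,B]$,
\begin{equation}\label{e:var}
E\Big|\int g\,d(P_n-P)\Big|\leq B\sqrt{\ell/n}=O(B/m^2).
\end{equation}

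For the first claim, take a grid of $O(m)$ points in $[0,\Lambda]$ with mesh at most $1/m$. By F3 and the Lipschitz property,
\[
\hat R-R\leq O(1/m)+\frac1m\max_{\lambda\text{ in the grid}}[F_\lambda(P_n)-F_\lambda(P)].
\]
If $Q$ is optimal for $P$ at $\lambda$, the bracket is at most $\int g\,d(P_n-P)$ with $g=-\log K_\lambda Q\in[0,m\Lambda\rmax]$. Summing \eqref{e:var} over the grid gives $E[(\hat R-R)^+]=O(1/m)$.

For the second claim, let $\lambda\leq\Lambda$ attain the supremum in \eqref{e:dual} for $P$, and let $\mu$ minimize $\psi(\cdot,\lambda)$ on $[0,\lambda]$. Write $G=G(\mu,\lambda)$, $C=C(\lambda)$ and $\Gamma:=\max\{G,C-r\}$. We have $\EE(r,D)\geq\Gamma-(\lambda-\mu)D$ and $\hat R\geq F_\mu(P_n)/m-\mu D$. Therefore
\begin{equation}\label{e:under}
m\,[R-\hat R-\EE(r,D)]\leq F_\lambda(P)-F_\mu(P_n)-m\Gamma.
\end{equation}
Let $a\geq1$ be the function in \eqref{e:kkt}, and put $b:=\min\{a,e^{mC}\}$. Since $\log(a/b)\leq ae^{-mC}$, the second bound in \eqref{e:abounds} gives $\int\log b\,dP\geq F_\lambda(P)-1$. Apply \eqref{e:jensen} to $P_n$, $\mu$ and $b$. The right side of \eqref{e:under} is then at most
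\begin{equation}\label{e:three}
1+\int\log b\,d(P-P_n)+\log\big(e^{-m\Gamma}\|bP_n\|_\mu\big).
\end{equation}
The middle term has mean absolute value $O(1)$, by \eqref{e:var}.

It remains to bound $\|bP_n\|_\mu$. Since $\rho$ is Lipschitz, there is a set $\mathcal N\subseteq\hat A^m$ with $\log|\mathcal N|=O(m\log m)$ such that each $y$ has a $y'\in\mathcal N$ with $K_\mu(\cdot,y)\leq eK_\mu(\cdot,y')$. The variables
\[
U_{i,y}:=e^{-mC}b(Z_i)K_\mu(Z_i,y)
\]
lie in $[0,1]$, and their means are at most $e^{m(G-C)}$ by \eqref{e:abounds}. Also $Ee^{U_{i,y}}\leq\exp(2EU_{i,y})$. For each residue class $I$, independence gives
\[
E\max_{y\in\mathcal N}\sum_{i\in I}U_{i,y}
\leq\log\sum_{y\in\mathcal N}\prod_{i\in I}Ee^{U_{i,y}}
\leq\log|\mathcal N|+2|I|e^{m(G-C)}.
\]
Summing over the classes and using $n=e^{mr}$, we get
\[
E\|bP_n\|_\mu\leq e\big[\ell\log|\mathcal N|\,e^{m(C-r)}+2e^{mG}\big]\leq m^{O(1)}e^{m\Gamma}.
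\]
Since $(\log u)^+\leq\log(1+u)$, Jensen's inequality shows that the positive part of the last term in \eqref{e:three} has mean $O(\log m)$. Dividing by $m$ completes the proof.

\subsection{Proof of Theorem~\ref{t:crit}}\label{s:crit}

Suppose $(p,y)$ satisfies \eqref{e:LP}, and let $d:=\int\rho(\cdot,y)\,dp$. Taking $a=e^{\lambda\rho(\cdot,y)}$ in \eqref{e:jensen} gives $f_p(\lambda)\geq\lambda d$. The point mass at $y$ gives $f_p(\mu)\leq\mu d$. This proves the lower bound in \eqref{e:sandwich}, also when $\mu=0$.

For the upper bound, fix $p$, let $Q$ be optimal for $p$ at $\mu>0$, and let $a=1/K_\mu Q$. By \eqref{e:kkt}, for $Q$-almost every $y$ the measure $p_y:=aK_\mu(\cdot,y)p$ is a probability distribution, and $(p_y,y)$ satisfies \eqref{e:LP} at $\mu$. The joint law $W(dx,dy):=p_y(dx)Q(dy)$ therefore has $E_W[\rho]\leq\Delta(\mu)$, and its first marginal is $p$. By Jensen's inequality,
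\[
-\log\frac{K_\lambda Q(x)}{K_\mu Q(x)}
=-\log E_W\big[e^{-(\lambda-\mu)\rho}\,\big|\,x\big]
\leq(\lambda-\mu)E_W[\rho\,|\,x].
\]
Integrating gives $f_p(\lambda)-f_p(\mu)\leq(\lambda-\mu)\Delta(\mu)$, which proves \eqref{e:sandwich}.

If $\Delta(\lambda)>D$, then $\lambda D<C(\lambda)\leq\log N_0+\lambda D/2$. Thus $\lambda_D\leq\Lambda$.

Suppose $r<C(\lambda_D)$. By continuity there is a $\lambda$ with $\Delta(\lambda)>D$ and $C(\lambda)>r$. Then $\psi(\mu,\lambda)>0$ for $\mu<\lambda$ by the lower bound just proved, and $\psi(\lambda,\lambda)=C(\lambda)-r>0$. Since $\psi$ is continuous, $\EE(r,D)>0$.

Suppose $r\geq C(\lambda_D)$. For $\lambda\leq\lambda_D$ we have $\psi(\lambda,\lambda)=0$. For $\lambda>\lambda_D$, letting $\mu\downarrow\lambda_D$ in \eqref{e:sandwich} gives
\[
C(\lambda)-r\leq C(\lambda)-C(\lambda_D)\leq G(\lambda_D,\lambda)\leq(\lambda-\lambda_D)D,
\]
so $\psi(\lambda_D,\lambda)\leq0$. Hence $\EE(r,D)=0$.

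\subsection{Hiding a Small Support}

A sample from a random probability measure is obtained by drawing the measure once and then drawing independent points from it.

\vskip 1ex
\begin{lem}\label{l:hide}
Let $V$ be a distribution on a compact metric space, let $k\geq1$ and $0<\theta<1$, and put $L:=\lceil\log_2(880k/\theta^2)\rceil$. There are random probability measures $V^+$ and $V^-$ on this space such that:
\begin{itemize}
\item[i)] $V^+\geq(1-\theta)V$ always;
\item[ii)] $V^-$ is always supported on at most $64kL^2/\theta^4$ points;
\item[iii)] the laws of samples of size $k$ from $V^+$ and $V^-$ are within $5\theta$ in total variation.
\end{itemize}
\end{lem}
\vskip 1ex

\begin{IEEEproof}
Put $s:=8k/\theta$, $\gamma:=\theta^2/2$ and $\tau:=\gamma/(4L^2)$.

We first match moments. Markov's polynomial inequality \cite{BE} states that $\max_{[0,1]}|h'|\leq2L^2\max_{[0,1]}|h|$ for every polynomial $h$ of degree at most $L$. As $2L^2\tau\leq1/2$, it implies $\max_{[0,1]}|h|\leq2\max_{[\tau,1]}|h|$, and hence
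\[
|h(0)-h(\tau)|\leq\gamma\max_{[\tau,1]}|h|.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\zeta=\zeta_+-\zeta_-$ on $[\tau,1]$, of norm at most $\gamma$, with $h(0)-h(\tau)=\int h\,d\zeta$ for all such $h$. The measures $\delta_0+\zeta_-$ and $\delta_\tau+\zeta_+$ thus have the same moments of orders $0,\dotsc,L$. Normalize them to probability measures $\omega^+$ and $\omega^-$. Then $\omega^+\{0\}\geq1-\gamma$ and $\omega^-\{0\}=0$.

For each sign, let $(t_i)$ be a Poisson process on $[\tau,1]$ with intensity $s\,t^{-1}\omega^\pm(dt)$, and let $(x_i)$ be independent points with law $V$. Set
\[
\Xi^\pm:=s\,\omega^\pm\{0\}\,V+\sum_it_i\delta_{x_i}.
\]
The total mass of $\Xi^\pm$ has mean $s$ and variance at most $s$. Provisionally, let $V^\pm$ be $\Xi^\pm$ normalized, or a fixed point mass if $\Xi^\pm=0$.

Given $\Xi^\pm$, draw a Poisson process with intensity $\Xi^\pm$, viewed as a multiset. By the marking theorem, its unconditional law has the following description. Independently for each $l\geq1$, draw a Poisson number of independent points from $V$, with mean
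\[
\beta_l^\pm:=s\int\frac{e^{-t}t^{l-1}}{l!}\,\omega^\pm(dt),
\]
and include each of these points $l$ times. Here $0^0=1$, which accounts for the first term of $\Xi^\pm$. Expand $e^{-t}$ in powers of $t$ and cancel the terms of degree at most $L$. The total variation distance between the two multisets is then at most
\[
\sum_{l\geq1}|\beta_l^+-\beta_l^-|
\leq2s\sum_{j>L}\frac{2^j}{j!}
\leq2e^4s\,2^{-L}\leq\theta.
\]
The size of either multiset has mean $s\geq2k$ and variance at most $2s$. It is therefore less than $k$ with probability at most $8/s\leq\theta$. When it is at least $k$, the first $k$ points in a uniformly random ordering are, given $\Xi^\pm$, independent with law $V^\pm$. The two samples of size $k$ are thus within $3\theta$ in total variation.

Finally, $\sum_it_i$ has mean at most $s\gamma$ under the plus sign, so it is at most $s\theta/2$ except with probability $\theta$. Since $s\,\omega^+\{0\}\geq s/2$, this gives i). Under the minus sign the number of points $t_i$ has mean at most $s/\tau$. It is therefore at most $s/(\tau\theta)=64kL^2/\theta^4$ except with probability $\theta$, which gives ii). On the exceptional events, replace $V^+$ by $V$ and $V^-$ by a point mass. This adds at most $2\theta$ to the distance.
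\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t:lb}}

We may assume that $m>10$ and that $\EE(r,D)>0$. By Theorem~\ref{t:crit} we then have $\log n=O(m)$. Choose $\lambda$ so that
\[
\kappa:=\min_{0\leq\mu\leq\lambda}\psi(\mu,\lambda)\geq\EE(r,D)-1/m.
\]

\subsubsection{Two Modes Suffice}

Consider the following continuous convex functions of $\mu\in[0,\Lambda]$, two for each distribution $p$ on $A$:
\[
f_p(\lambda)-f_p(\mu)-(\lambda-\mu)D
\qquad\text{and}\qquad
f_p(\lambda)-r-(\lambda-\mu)D.
\]
Their supremum is at least $\kappa$ everywhere. For $\mu\leq\lambda$ it equals $\psi(\mu,\lambda)$. For $\mu>\lambda$ it is at least $\max\{0,C(\lambda)-r\}=\psi(\lambda,\lambda)$, because $f_p\equiv0$ when $p$ is a point mass.

The sets on which these functions are at most $\kappa-1/m$ are compact intervals, possibly empty, with no common point. Hence two of them are disjoint, and the maximum of the corresponding two functions exceeds $\kappa-1/m$ throughout $[0,\Lambda]$. By the minimax theorem, some convex combination of the two is at least $\kappa-1/m$ throughout $[0,\Lambda]$.

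We thus obtain distributions $p_1,p_2$, weights $\pi_1,\pi_2$, and a set $\mathcal J\subseteq\{1,2\}$ with the following property. Put $g_j(\mu):=r$ for $j\in\mathcal J$ and $g_j(\mu):=f_{p_j}(\mu)$ otherwise, and let
\[
u_0:=\sum_j\pi_jf_{p_j}(\lambda)-\lambda D,
\qquad
v_0:=\max_{0\leq\mu\leq\Lambda}\Big[\sum_j\pi_jg_j(\mu)-\mu D\Big].
\]
Then
\begin{equation}\label{e:gap}
u_0-v_0\geq\EE(r,D)-2/m.
\end{equation}

\subsubsection{Two Random Sources}

Let $M:=m$ in model S1 and $M:=m^3$ in model S2. For each $j\in\mathcal J$, independently, apply Lemma~\ref{l:hide} to $V=p_j^M$ with $k=n+2m^3$ and $\theta=1/m$, obtaining $V_j^\pm$. For $j\notin\mathcal J$, put $V_j^\pm:=p_j^M$. Let $V^\pm:=\sum_j\pi_jV_j^\pm$. The bound $N$ in part ii) of the lemma satisfies
\begin{equation}\label{e:N}
\log(MN)\leq mr+O(\log m).
\end{equation}

In model S1, the blocks are drawn independently from $V^\pm$.

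In model S2, given $V^\pm$, draw independent words $W_i\sim V^\pm$ for $i\in\mathbb Z$. Independently mark each integer with probability $m^{-2}$. If $i$ is the last mark at or before $t$ and $t-i<M$, let $X_t$ be letter number $t-i+1$ of $W_i$. Otherwise let $X_t$ be a fixed letter. Then $X_t$ depends only on the marks and words at times $t-M+1,\dotsc,t$. For every value of $V^\pm$, the source therefore belongs to S2.

In both models the data can be generated from $k$ draws from each $V_j^\pm$, together with randomness that does not depend on the sign. So the two unconditional laws of the data are within $10/m$ in total variation.

\subsubsection{Separation of the Rates}

Let $P^\pm$ be the law of one block, given $V^\pm$. In model S2, consider the event that there is a mark in $[m-M+1,1]$ and none in $[2,m]$. Its complement has probability
\[
\eta\leq(1-m^{-2})^{M-m+1}+1/m\leq e^{-(m-1)}+1/m\leq2/m.
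\]
On this event, $X_1^m$ is a subword of a single word, at a position independent of that word. Hence
\begin{equation}\label{e:Ppm}
P^\pm=(1-\eta)\sum_j\pi_j\tilde V_j^\pm+\eta P_0^\pm,
\end{equation}
where $\tilde V_j^\pm$ is the law of such a subword of a word drawn from $V_j^\pm$, and $P_0^\pm$ is some distribution. In model S1, \eqref{e:Ppm} holds with $\eta=0$ and $\tilde V_j^\pm=V_j^\pm$.

By part i) of the lemma, $P^+\geq(1-3/m)\sum_j\pi_jp_j^m$. Thus F1, F2 and F4 give
\[
R_m(P^+,D)\geq u_0-O(1/m).
\]
For $j\in\mathcal J$, the measure $\tilde V_j^-$ is supported on at most $MN$ points. For $j\notin\mathcal J$, it equals $p_j^m$. By F1, F2, \eqref{e:N} and \eqref{e:Ppm}, for all $\mu\leq\Lambda$,
\[
F_\mu(P^-)\leq\sum_j\pi_jF_\mu(\tilde V_j^-)+\eta m\Lambda\rmax+\log3
\leq m\sum_j\pi_jg_j(\mu)+O(\log m).
\]
By F3, $R_m(P^-,D)\leq v_0+O(\epsilon_m)$. In view of \eqref{e:gap}, there are nonrandom numbers $u$ and $v$ such that always
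\begin{equation}\label{e:uv}
R_m(P^+,D)\geq u,\qquad R_m(P^-,D)\leq v,\qquad u-v\geq\EE(r,D)-O(\epsilon_m).
\end{equation}

\subsubsection{Conclusion}

If $u\leq v$ there is nothing to prove. Otherwise let $T'$ be $T$ clipped to $[v,u]$, and let $E_\pm$ denote expectation under the two unconditional laws of the data. Then
\[
\sup E\big[(R-T)^+\big]+\sup E\big[(T-R)^+\big]
\geq E_+[u-T']+E_-[T'-v]
\geq(u-v)(1-10/m).
\]
Since $u-v\leq\log N_0$, the theorem follows from \eqref{e:uv}.

\subsection{Proof of Theorem~\ref{t:mse}}

Let $B:=\{x:\|x\|^2\leq m\}$. Projecting a reproduction onto $B$ does not increase its distance to any point of $B$. We may therefore take $B$ as the block reproduction alphabet, and then $\rho_m\leq4$. For this proof, define
\[
C(\lambda):=\begin{cases}\lambda&\text{if }\lambda\leq\frac12,\\ \frac12\log(2e\lambda)&\text{if }\lambda\geq\frac12,\end{cases}
\qquad G(\mu,\lambda):=C(\lambda)-C(\mu),
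\qquad\lambda_D:=\frac1{2D}.
\]
We claim that for every $P$ on $B$ and all $\mu\leq\lambda$,
\begin{equation}\label{e:ball}
F_\lambda(P)-F_\mu(P)\leq mG(\mu,\lambda).
\end{equation}
The point mass at the origin gives $F_\lambda(P)\leq m\lambda$. By concavity, all slopes of $\lambda\mapsto F_\lambda(P)$ are then at most $m$, which proves \eqref{e:ball} for $\lambda\leq1/2$. For $1/2\leq\mu\leq\lambda$, let $Q'$ be the convolution of $Q$ with the centered Gaussian law of covariance $(\frac1{2\mu}-\frac1{2\lambda})I$. Then $K_\lambda Q'=(\mu/\lambda)^{m/2}K_\mu Q$, which proves \eqref{e:ball} in that range. Adding the two cases gives the general one.

By \eqref{e:ball}, the supremum in \eqref{e:dual} is attained in $[0,\Lambda]$ with $\Lambda:=\lambda_D$, and $R\leq\frac12\log(1/D)$. Facts F2 and F4 remain valid. By \eqref{e:tilt} and \eqref{e:ball}, Lemma~\ref{l:compare} holds for measures on $B$. A net of $B$ with mesh $1/(4\Lambda\sqrt m)$ serves as $\mathcal N$, with $\log|\mathcal N|=O(m\log m)$. The proof of Theorem~\ref{t:ub} now applies unchanged, with $\EE$ defined by \eqref{e:E} from the present $G$ and $C$.

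If $r\geq C(\lambda_D)=\frac12\log(e/D)$, the choice $\mu=\min\{\lambda,\lambda_D\}$ shows that $\EE(r,D)=0$. Otherwise the computation leading to \eqref{e:simple} applies, with $\mu_r=r$ for $r\leq1/2$ and $\mu_r=\frac12e^{2r-1}$ for $r\geq1/2$. This gives the stated formula.

For the lower bound, assume $r<C(\lambda_D)$ and let $V$ be uniform on $B$. By Stirling's formula, $\log\mathrm{vol}(B)=\frac m2\log(2\pi e)-O(\log m)$. Also $\|V\|_\lambda\leq(\pi/\lambda)^{m/2}/\mathrm{vol}(B)$. Taking $a\equiv1$ and $\lambda=\lambda_D$ in \eqref{e:jensen} gives
\[
R_m(V,D)\geq C(\lambda_D)-\lambda_DD-O(\epsilon_m).
\]
Apply Lemma~\ref{l:hide} on $B$ with $k=n$ and $\theta=1/m$, and let $P^\pm:=V^\pm$. By F4, the last bound also holds for $P^+$. By F2 and by \eqref{e:ball} with $\mu=0$,
\[
R_m(P^-,D)\leq\max_{\mu\geq0}\,[\min\{C(\mu),r\}-\mu D]+O(\epsilon_m)=r-\mu_rD+O(\epsilon_m).
\]
By \eqref{e:simple}, these two bounds give \eqref{e:uv}, and the proof ends as before.

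\subsection{Proof of Corollary~\ref{c:conf}}

The statement is trivial if $\EE(r,D)=0$ or $m\leq10$. Otherwise use the two random sources that satisfy \eqref{e:uv}. Under the minus sign, $T\leq v$ with probability at least $1-\alpha$. Under the plus sign, the same event therefore has probability at least $1-\alpha-10/m$. It has at least this probability for some particular realization of the source. For that source, $v\leq R-\EE(r,D)+O(\epsilon_m)$.

\begin{thebibliography}{99}

\bibitem{Ber} T.~Berger, \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{Csi} I.~Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, 1974.

\bibitem{Deb} {\L}.~D\c{e}bowski, ``Consistency of the plug-in estimator of the entropy rate for ergodic processes,'' arXiv:1601.06014.

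\bibitem{HK} M.~T. Harrison and I.~Kontoyiannis, ``Estimation of the rate-distortion function,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008; longer version arXiv:cs/0702018.

\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman, ``Minimax estimation of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{LHB} E.~Lei, H.~Hassani, and S.~Saeedi Bidokhti, ``Neural estimation of the rate-distortion function with applications to operational source coding,'' arXiv:2204.01612.

\bibitem{LM} T.~Leinster and M.~W. Meckes, ``Maximizing diversity in biology and beyond,'' \emph{Entropy}, vol.~18, 2016.

\bibitem{MS} D.~McAllester and K.~Stratos, ``Formal limitations on the measurement of mutual information,'' in \emph{Proc. AISTATS}, 2020.

\bibitem{OW} D.~S. Ornstein and B.~Weiss, ``How sampling reveals a process,'' \emph{Ann. Probab.}, vol.~18, 1990.

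\bibitem{PCS} H.~Palaiyanur, C.~Chang, and A.~Sahai, ``The source coding game with a cheating switcher,'' arXiv:0712.2870.

\bibitem{RRSS} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith, ``Strong lower bounds for approximating distribution support size and the distinct elements problem,'' \emph{SIAM J. Comput.}, vol.~39, 2009.

\bibitem{VV} G.~Valiant and P.~Valiant, ``Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs,'' in \emph{Proc. STOC}, 2011.

\bibitem{Val} P.~Valiant, ``Testing symmetric properties of distributions,'' \emph{SIAM J. Comput.}, vol.~40, 2011.

\bibitem{WY} Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{YENM} Y.~Yang, S.~Eckstein, M.~Nutz, and S.~Mandt, ``Estimating the rate-distortion function by Wasserstein gradient descent,'' arXiv:2310.18908.

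\bibitem{YM} Y.~Yang and S.~Mandt, ``Towards empirical sandwich bounds on the rate-distortion function,'' arXiv:2111.12166.

\end{thebibliography}

\end{document}
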